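\documentclass[a4paper]{article}

\usepackage[authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{lmodern}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ord}{\operatorname{ord}}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{plain}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}
\title{Long Answers to Short Real Questions:\\
Tight Bounds for the Stepwise Removal\\ of Infinitesimals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study the length of answers to existential sentences over the reals.
  Virtual substitution describes a solution by square root expressions together
  with infinitesimal and infinite symbols. Košta, Sturm, and Dolzmann replace
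  these symbols with real numbers one at a time, keeping the remaining
  nonstandard answers valid. We call such a procedure \emph{stepwise} if it is
  deterministic and sees only the answers processed so far and the set of values
  admissible at each step. Let the formula and its answers have $s$ symbols
  altogether. We show that choosing the values by bisection yields
  $2^{\Theta(s^2)}$ binary digits in the worst case, and that the best stepwise
  procedure yields $2^{\Theta(s^2/\log s)}$. Both lower bounds hold for inputs
  where all infinitesimals could simply be set to $1$. The optimal procedure
  obtains its shorter answers by choosing values far smaller than necessary.
\end{abstract}

\section{Introduction}
We study the length of answers to existential sentences over the reals. Virtual
substitution \citep{LW93,W97} can prove such a sentence by exhibiting one term
for each quantified variable. In the presence of strict inequalities these terms
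contain the nonstandard symbols $\varepsilon$ and $\infty$. \citet{KSD15} have
shown how to remove them; see also \citet{K16}. Their method visits the
variables in reverse order of elimination. For each infinitesimal it refines an
interval until it meets a rational number under which all remaining nonstandard
answers stay valid. They also suggest heuristics for finding nicer numbers, and
an interactive variant where a user selects values from suggested ranges.

The length of the resulting numbers is not analyzed there. Repeated squaring, as
in Khachiyan's example \citep[see][]{PT21}, forces $2^{\Omega(s)}$ digits for
inputs with $s$ symbols, and we know of no stronger lower bound in the
literature. The magnitude of the solutions cannot force more. By the bounds of
\citet{GV88} and \citet{BR10}, applied after introducing variables for subterms
and reciprocals, there is always a solution whose nonzero coordinates lie
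between $2^{-2^{O(s)}}$ and $2^{2^{O(s)}}$ in absolute value.

In this article we show that fixing one symbol at a time costs considerably
more, and we determine how much a better choice of values can save. We consider
parameter-free inputs whose answers are built from square root expressions,
$\varepsilon$, and $\infty$. A \emph{stepwise} procedure is deterministic and
may inspect the entire set of values admissible for the current symbol, but it
cannot read the formula or the answers still to come. For the worst-case number
of binary digits we prove the following:
\begin{itemize}
\item Bisection yields $2^{\Theta(s^2)}$. The lower bound holds for every
  stepwise procedure that does not go far below the largest admissible value.
\item Every stepwise procedure yields $2^{\Omega(s^2/\log s)}$, whatever its
  computational power.
\item There is a stepwise procedure that yields $2^{O(s^2/\log s)}$ and tests at
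  most one value per symbol.
\end{itemize}

Several of our tools are borrowed. Using one subformula for many different
arguments is familiar from the lower bound of \citet{DH88}. There a universal
quantifier selects the argument, whereas here the boundary between standard and
infinitesimal values does. For the upper bound we use dominating monomials as in
subtropical satisfiability \citep{FOSV17}, series supported in cones as in
\citet{M95}, the degree method of \citet{S73} and \citet{BS83}, and the isolation
argument of \citet{KS01}. Our final counting step is an easy relative of the
theorem of \citet{Si83} on Boolean functions of low sensitivity.

The article is organized in the following way. Section~\ref{SE:concept} defines
stepwise procedures. Section~\ref{SE:bisect} gives the upper bound for
bisection. In Section~\ref{SE:lower} we prove both lower bounds and go through
an example. Section~\ref{SE:series} contains the algebraic part of the matching
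upper bound, which we turn into an optimal procedure in Section~\ref{SE:upper}.
Section~\ref{SE:ext} treats randomization, and Section~\ref{SE:concl} collects
our findings and some open questions.

\section{The Concept of a Stepwise Procedure}\label{SE:concept}
An \emph{input} consists of a quantifier-free formula $\psi(y_1,\dots,y_N)$ in
the language of ordered rings and one row of a \emph{pre-EQR}, i.e., of an
extended quantifier elimination result before back-substitution. The row
provides for each $y_i$ a term $e_i$ and a quantifier-free guard $\gamma_i$,
both in the variables $y_1$, \dots,~$y_{i-1}$. Notice that we number the
variables in the order in which they are fixed. Each $e_i$ has one of the forms
\begin{displaymath}
  r,\qquad r\pm\varepsilon,\qquad\pm\infty,\qquad\text{where}\quad
  r=\frac{a+b\sqrt{c}}{d}
\end{displaymath}
with integer polynomials $a$, $b$, $c$, $d$, and the guard implies $c\geq0$ and
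$d\neq0$. These are the forms (a)--(c) in Corollary~7 of \citet{KSD15}. We do
not treat the higher roots that arise from degree shifts.

The \emph{size} of an input is its number of symbols, where polynomials are
written as terms over $0$, $1$, $+$, $-$, $\cdot$ and each occurrence of a
variable counts once. Throughout, $s$ is an upper bound on the size, $n\leq s$
is the number of nonstandard terms, and logarithms are binary.

Replace the $t$-th nonstandard term with $r\pm h_t$ or $\pm1/h_t$, respectively.
The input then becomes a straight-line \emph{program} with arguments $h_1$,
\dots,~$h_n$, which computes all $y_i$ and all polynomials in $\psi$ and in the
guards. It has $O(s)$ instructions of the forms
\begin{displaymath}
  z=0,\quad z=1,\quad z=u\pm v,\quad z=uv,\quad z=1/u,\quad z=\sqrt{u}.
\end{displaymath}
The program \emph{aborts} on division by zero or on a negative radicand. It
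\emph{accepts} if it does not abort and $\psi$ and all guards hold. Let
$A_n\subseteq\R^n$ be the set of accepted tuples with positive entries. For
$t=n$, \dots,~$1$ define
\begin{displaymath}
  A_{t-1}=\{\,(h_1,\dots,h_{t-1})\mid
  \text{$(h_1,\dots,h_{t-1},h)\in A_t$ for all sufficiently small $h>0$}\,\}.
\end{displaymath}
Under its guard, the virtual substitution of $r$ expresses truth at $r$. That of
$r\pm\varepsilon$ or $\pm\infty$ expresses truth at $r\pm h$ or $\pm1/h$ for all
sufficiently small $h>0$ \citep{W97}. Hence the condition of the row is true if
and only if $A_0$ contains the empty tuple. In this case we call the input
\emph{valid}.

Given $(h_1,\dots,h_{t-1})\in A_{t-1}$, the \emph{admissible set} at step $t$ is
\begin{displaymath}
  I_t=\{\,h>0\mid(h_1,\dots,h_{t-1},h)\in A_t\,\}.
\end{displaymath}
Up to the change of coordinates, membership in $I_t$ is the test $\xi'$ in the
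proof of Theorem~5 of \citet{KSD15}.

A \emph{stepwise procedure} is a deterministic rule that, on valid inputs,
chooses $h_t\in I_t$ for $t=1$, \dots,~$n$. The choice may depend in any way on
$s$, $n$, the sets $I_1$, \dots,~$I_t$, and the terms and guards up to the
$t$-th nonstandard one. It is recorded as a rational number, which is either
$h_t$ or the resulting value of the variable. The \emph{output size} is the
total binary length of the numerators and denominators of these $n$ numbers.

This notion covers the treatment of $\varepsilon$ by Košta et al., including
their heuristic search for integers. It also covers any deterministic strategy
for choosing from the admissible ranges in an interactive variant. Their
treatment of $\infty$ reads the polynomials in $\xi'$ and is thus not stepwise.
This does not affect our lower bounds, where $\infty$ does not occur.

\section{The Method of Bisection}\label{SE:bisect}
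Košta et al.\ leave open how intervals are refined. We fix the following
version, which we call \emph{bisection}. For $r+\varepsilon$ try the least
multiple of $2^{-j}$ above $r$, for $j=0$, $1$, \dots, and take the first
admissible one. Treat $r-\varepsilon$ symmetrically. For $\pm\infty$ try
$\pm2^j$.

Our lower bound does not depend on these details. We say that a stepwise
procedure has \emph{overshoot at most $K$} if it chooses $h_t\geq(\delta/2)^K$
whenever the current term is $0+\varepsilon$ and $I_t=\mathopen]0,\delta]$ with
$\delta\leq1$. Bisection has overshoot at most $1$. The overshoot is bounded by
a constant for every refinement that starts from a fixed isolating interval of
$0$ and shrinks its upper endpoint by a bounded factor between two tests.

The \emph{norm} of a polynomial is the sum of the absolute values of its
coefficients.

\begin{lemma}[Degrees and Coefficients]\label{LE:poly}
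  For a program with at most $M$ arguments and $M$ instructions one can compute
  a set $\PP$ of at most $H=2^{O(M)}$ nonzero integer polynomials in the
  arguments, with degrees at most $H$ and norms at most $2^H$, whose signs
  determine whether the program aborts and otherwise the signs of all computed
  values. They do so in the same way in every ordered field where positive
  elements have square roots.
\end{lemma}
\begin{proof}
  Start with the set of all variables of the program and remove the instructions
  from last to first. Polynomials not containing the current variable $z$ are
  kept. In particular, the operands of the instruction are kept, and their signs
  tell whether it aborts. Let $p$ contain $z$ and have degree $\delta$ and norm
  $\nu$. For a ring operation or a constant, substitute for $z$. For $z=1/u$,
  substitute and multiply by $u^{2\lceil\delta/2\rceil}$. For $z=\sqrt u$,
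  reduce $p$ to $p_0+p_1z$ using $z^2=u$. Its sign is determined by the signs of
  $u$, $p_0$, $p_1$, and $p_0^2-p_1^2u$.

  In each case $p$ is replaced with at most three polynomials of degree at most
  $2\delta+1$ and norm at most $\max(2^\delta\nu,\nu^2)$. After $M$ steps this
  gives the claimed bounds. Zero polynomials are discarded.
\end{proof}

From now on $H=2^{O(s)}$ is an integer, depending only on $s$, that is large
enough for all programs to which we apply the lemma.

\begin{proposition}[Upper Bound for Bisection]\label{PR:bisect}
  On valid inputs of size at most $s$, bisection has output size $2^{O(s^2)}$.
\end{proposition}
\begin{proof}
  Consider step $t$. Let $y$ be the current variable, and let $\ell$ be the total
  length of the rationals chosen so far. Modify the program so that the values
  of the first $t$ nonstandard variables are arguments in place of $h_1$,
  \dots,~$h_t$. For a term $r\pm\varepsilon$, let it also compute $y-r$. Apply
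  Lemma~\ref{LE:poly}, insert the chosen rationals, clear denominators, and take
  all coefficients with respect to $h_{t+1}$, \dots,~$h_n$. We obtain integer
  polynomials in $y$ with degrees at most $H$ and norms at most $2^{H(\ell+1)}$,
  whose signs determine whether $y$ corresponds to an element of $I_t$.

  Every boundary point of the set of these $y$ is thus a root of one of the
  nonzero polynomials. For a term $r\pm\varepsilon$, the point $r$ is such a
  boundary point. The roots of a nonzero integer polynomial of degree
  $\delta\geq2$ and norm $\nu$ have absolute value at most $\nu$, and distinct
  roots are at least $(\delta\nu)^{-O(\delta)}$ apart
  \citep[Chapter~10]{BPR06}. We apply this to products of two of our
  polynomials. It follows that bisection stops with a number of length
  $H^{O(1)}(\ell+1)$. After $n\leq s$ steps the total length is $H^{O(s)}$.
\end{proof}

\section{Lower Bounds for Standard Answers}\label{SE:lower}
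In the previous proof each step multiplies the length by $2^{O(s)}$. Forcing
such a factor once takes a chain of $\Omega(s)$ squarings, so there is no room
for a separate chain per step. We are going to use one chain for all steps. Our
formula locates the current step by a binary search, which distinguishes the
values already fixed from those still infinitesimal. It then applies the chain
only there.

Let $n\geq4$ and
\begin{displaymath}
  \rho=\lceil\log n\rceil,\qquad E=2^{\lceil n/\rho\rceil},\qquad D=2^n.
\end{displaymath}
Let $G=\{g_1<\dots<g_m\}$ be a subset of $\{1,\dots,n-2\}$ without consecutive
elements, and put $g_i=n$ for $m<i\leq2^\rho$. We consider real numbers
\begin{equation}\label{EQ:mono}
  1=x_0\geq x_1\geq\dots\geq x_n>0.
\end{equation}
The \emph{search} descends from the root of the complete binary tree with leaves
$1$, \dots,~$2^\rho$. An inner node $\nu$ whose right subtree starts with leaf
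$i$ \emph{probes} the position $g=g(\nu)=g_i$ by forming the quotient
$x_g/x_{g-1}^E$. The search goes right if the quotient is at least $\frac12$,
goes left if it is at most $\frac14$, and otherwise accepts at once. It accepts
at every leaf $i>m$. At a leaf $i\leq m$ it accepts if and only if $g=g_i$
satisfies
\begin{equation}\label{EQ:check}
  2x_{g+1}\leq x_g^D.
\end{equation}

\begin{lemma}[A Short Formula for the Search]\label{LE:search}
  There is an input of size $O(n)$, with constraints of degree at most $2$,
  whose first terms are $x_1=0+\varepsilon$, \dots,~$x_n=0+\varepsilon$ with
  trivial guards, whose other terms are standard, and for which $A_n$ is the set
  of all tuples~(\ref{EQ:mono}) accepted by the search.
\end{lemma}
\begin{proof}
  The function $\chi(z)=\frac12\bigl(\sqrt{z^2}-\sqrt{(z-1)^2}+1\bigr)$ equals
  $0$ for $z\leq0$, equals $z$ on $[0,1]$, and equals $1$ for $z\geq1$. Give the
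  root the weight $\omega=1$. For each inner level $j$ in turn, with $\nu$
  ranging over the nodes of that level, compute
  \begin{displaymath}
    u_j=\sum_\nu\omega_\nu x_{g(\nu)-1},\qquad
    u_j'=\sum_\nu\omega_\nu x_{g(\nu)},\qquad
    \beta_j=\chi\bigl(2-4u_j'/u_j^E\bigr).
  \end{displaymath}
  The left child of $\nu$ gets the weight $\beta_j\omega_\nu$, and the right
  child gets $(1-\beta_j)\omega_\nu$. On each level the weights are nonnegative
  and sum to $1$, so that $u_j>0$. Finally require
  \begin{equation}\label{EQ:final}
    \sum_j\beta_j(1-\beta_j)>0\quad\lor\quad
    2\sum_{i\leq m}\omega_ix_{g_i+1}\leq
    \Bigl(\sum_{i\leq m}\omega_ix_{g_i}\Bigr)^D,
  \end{equation}
  where $\omega_i$ is the weight of leaf $i$.

  As long as the $\beta_j$ are $0$ or $1$, the whole weight sits on the node
  visited by the search. A first $\beta_j$ strictly between $0$ and $1$ occurs
  exactly when the search accepts at an inner node. At a leaf $i>m$ the second
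  inequality reads $0\leq0$. Hence (\ref{EQ:final}) holds if and only if the
  search accepts.

  With repeated squaring, the computation takes $O(1)$ instructions per node,
  $\log E+O(1)$ per level, and $\log D+O(1)$ at the end. These are $O(n)$ in
  total. For each instruction introduce a variable $z$, whose term is given by
  that instruction. Let $\psi$ be the conjunction of the constraints
  $0<x_t\leq x_{t-1}$, of (\ref{EQ:final}) written in the new variables, and of
  the defining equations of these variables. For reciprocals and roots the
  latter are $zu=1$ and $z^2=u\land z\geq0$.
\end{proof}

Virtual substitution arrives at this row by eliminating each auxiliary variable
through its defining equation, and then each $x_t$ through the test point
$0+\varepsilon$ that belongs to $x_t>0$. Other constraints acquire high degrees
on the way, but these substitutions are defined for constraints of any degree.
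We make no claim about the row that a particular implementation would report.

Observe that for $x_1=\dots=x_n=1$ the search always goes right and accepts at
the leaf $2^\rho>m$. So all infinitesimals can be set to $1$.

\begin{theorem}[Long Standard Answers]\label{TH:lower}
  There is a constant $c>0$ such that for all sufficiently large $s$ and every
  stepwise procedure there is a valid input of size at most $s$ with
  $(1,\dots,1)\in A_n$ on which the following hold:
  \begin{enumerate}[(i)]
  \item The output size is at least $2^{cs^2/\log s}$.
  \item If the procedure has overshoot at most $2^{cs/\log s}$, then the output
    size is at least $2^{cs^2}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Choose $n=\Theta(s)$ such that the inputs in Lemma~\ref{LE:search} have size
  at most $s$ for all $G$. We construct $G$ while running the procedure,
  starting from $G=\emptyset$. At step $t$ we present the term $0+\varepsilon$
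  and the set
  \begin{displaymath}
    J_t=
    \begin{cases}
      \mathopen]0,x_{t-1}^D/2] & \text{if $t-1\in G$,}\\
      \mathopen]0,x_{t-1}] & \text{otherwise.}
    \end{cases}
  \end{displaymath}
  When the procedure has chosen $x_t\in J_t$, we add $t$ to $G$ if and only if
  \begin{displaymath}
    t\leq n-2,\qquad t-1\notin G,\qquad\text{and}\qquad 2x_t\geq x_{t-1}^E.
  \end{displaymath}

  We claim that $I_t=J_t$ for the input belonging to the final set $G$, so that
  we have described the actual run on that input. Keep the chosen $x_1$,
  \dots,~$x_{t-1}$. By (\ref{EQ:mono}) it suffices to consider candidates
  $x_t\in\mathopen]0,x_{t-1}]$. Continue such a candidate with any positive
  numbers satisfying $4x_j\leq x_{j-1}^D$ for $j>t$. Then (\ref{EQ:check}) holds
  for all $g\in G$ with $g\geq t$. It also holds for those with $g\leq t-2$,
  because $x_{g+1}\in J_{g+1}$. We distinguish two cases.
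  \begin{enumerate}[(a)]
  \item Let $t-1\notin G$. Then every leaf accepts, and hence so does the
    search.
  \item Let $t-1=g_i$. The quotients at $g_1$, \dots,~$g_i$ are at least
    $\frac12$ by the construction of $G$. For $j>i$ we have $g_j\geq t+1$, so
    the quotient at $g_j$ is at most $\frac14$, since $E\leq D$. The search thus
    reaches leaf $i$, and it accepts if and only if $2x_t\leq x_{t-1}^D$.
  \end{enumerate}
  This proves the claim, and for $t=1$ it shows that the input is valid. The
  same argument applies to the part of $G$ known at step $t$, so the procedure
  is only ever shown sets that come from a valid input.

  The numbers $\lambda_t=-\log x_t$ are nondecreasing with $\lambda_0=0$, and
  the output size is at least $\lambda_n$. Let $1\leq t\leq n-2$. If $t-1\in G$
  or $t\in G$, then the definition of $J_t$ or $J_{t+1}$ gives
  \begin{equation}\label{EQ:growth}
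    \lambda_{t+1}\geq D\lambda_{t-1}+1.
  \end{equation}
  Otherwise $2x_t<x_{t-1}^E$. In all cases $\lambda_{t+1}\geq E\lambda_{t-1}+1$.
  It follows that $\lambda_2\geq1$ and $\lambda_n\geq E^{n/2-2}$, which
  proves~(i).

  For (ii) choose $c$ so small that $2^{cs/\log s}\leq E/2$. Let
  $3\leq t\leq n-2$ and $t-1\notin G$. Since $x_{t-1}\leq\frac12$, we have
  $x_t\geq(x_{t-1}/2)^{E/2}\geq x_{t-1}^E$, and therefore $t\in G$. So
  (\ref{EQ:growth}) holds for all $3\leq t\leq n-2$, and
  $\lambda_n\geq D^{n/2-2}$.
\end{proof}

As an illustration we follow bisection through this construction. It chooses
$x_1=1$, which puts $1$ into $G$ and leads to $x_2=\frac12$. Next it chooses
$x_3=\frac12$, which puts $3$ into $G$ and leads to $x_4=2^{-(D+1)}$. In the end
$G$ consists of the odd numbers up to $n-2$, and
\begin{displaymath}
  x_{2j}=2^{-(1+D+\dots+D^{j-1})}\qquad\text{for $2j<n$.}
\end{displaymath}
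Already for $n=8$ we get $x_6=2^{-65793}$. Each of these small values is needed
at the moment when it is chosen, because the later variables are then
infinitesimal. Once those are fixed as well, the search accepts at the last leaf
without checking any inequality~(\ref{EQ:check}).

\section{Evaluation of Answers on Formal Series}\label{SE:series}
Our search makes about $\log n$ probes at a cost of $\log E$ each, which limits
$E$ to $2^{O(s/\log s)}$. A procedure that always raises the previous value to a
somewhat higher power makes its values look infinitesimal to all probes. We are
going to show that essentially this strategy works against every input. The
present section provides a general substitute for the bound on the number of
probes.

Fix an input of size at most $s$, integers $T\geq8$ and $P\geq1$, and weights
$w_t=a_tT^t$ with integers $P\leq a_t<2P$. Then $w_{t+1}>(T/2)\,w_t$. Divide
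$\{1,\dots,n\}$ into consecutive \emph{blocks} of length $\lceil\sqrt s\rceil$,
where the last one may be shorter. A nonzero $d\in\Q^n$ \emph{ends} in the block
containing its last nonzero entry.

A \emph{pattern} is some $\sigma\in\{0,1\}^n$ with a $1$ at the first position
of each block. Cutting in front of each $1$ divides the blocks into \emph{runs}.
By an \emph{order} we mean a total order on $\Q^n$ compatible with addition.
Each pattern defines an order $<_\sigma$ as follows. For $d\neq0$ let $R$ be the
last run on which $d$ does not vanish. Then $d$ has the sign of
\begin{equation}\label{EQ:form}
  \sum_{t\in R}w_td_t.
\end{equation}
If this sum is zero, then we speak of a \emph{tie}, and $d$ has the sign of its
last nonzero entry. Notice that the sign of a vector ending in a block $b$
depends only on its entries in $b$ and on the restriction of $\sigma$ to $b$.

For any order, the formal series $f=\sum_{m\in\Q^n}c_mX^m$ with real
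coefficients and well-ordered support form an ordered field \citep{N49}. A
nonzero $f$ has a least exponent $\ord f$, and its sign is that of the
corresponding \emph{leading} coefficient. Reciprocals, and square roots of
positive elements, are obtained by factoring out the leading term and using the
binomial series.

We can thus run our program on $(X_1,\dots,X_n)$, until it finishes or aborts.
The set $\Delta$ of \emph{differences} consists of all $m-\ord f$, where $f$ is
a nonzero computed series and $m\neq\ord f$ is in its support. All differences
are positive.

\begin{lemma}[Change of Order]\label{LE:change}
  Let $\Delta$ be the set of differences for some order $<$.
  \begin{enumerate}[(i)]
  \item There is a finite $S\subseteq\Delta$ such that each element of $\Delta$
    is a sum of elements of $S$.
  \item Let $<'$ be an order under which all elements of $S$ are positive. Then
    the program computes the same series with the same leading terms under $<$
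    and under $<'$. In particular, it has the same differences and accepts under
    both orders or under neither.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) We build $S$ along the program. With $\langle S\rangle$ denoting the
  generated monoid, we maintain that each nonzero $f$ computed so far has its
  support in $\ord f+\langle S\rangle$. Products, reciprocals, and square roots
  preserve this. The support $U$ of a nonzero sum or difference $f$ lies in the
  union of two translates of $\langle S\rangle$. By Dickson's lemma, applied to
  the representations of the elements of $U$ in these translates, there is a
  finite $U_0\subseteq U$ with $U\subseteq U_0+\langle S\rangle$. We add the
  nonzero elements of $U_0-\ord f$ to $S$.

  (ii) Again by Dickson's lemma, $\langle S\rangle$ is well-ordered under $<'$.
  Hence all computed series belong to both fields and have the same leading
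  terms there. Sums and products are given by the same formulas for the
  coefficients. So the relations $z=u\pm v$, $z=uv$, $zu=1$, and
  $z^2=u\land z\geq0$ carry over, and so does a reason for aborting.
\end{proof}

We write $\Delta(\sigma)$ for the differences under $<_\sigma$, and we call
$\sigma$ \emph{accepted} if the program accepts under $<_\sigma$. A block $b$ is
\emph{critical} for $\sigma$ if some $d\in\Delta(\sigma)$ ending in $b$ is
negative under $<_\tau$ for some pattern $\tau$.

\begin{lemma}[Few Critical Blocks]\label{LE:critical}
  There is an absolute constant $C$ such that every pattern has at most
  $Cs/\log(T/4)$ critical blocks.
\end{lemma}
\begin{proof}
  Let $B$ be the set of critical blocks for $\sigma$. Take
  $S\subseteq\Delta(\sigma)$ from Lemma~\ref{LE:change}, and let $S_b$ consist
  of its elements ending in $b$. We are going to construct a field extension
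  whose degree lies between $(T/4)^{|B|}$ and $2^{Cs}$.

  \emph{Step 1: A new order.} Let $b\in B$, and let $d\in\Delta(\sigma)$ end in
  $b$ with $d<_\tau0$. Write $d$ as a sum of elements of $S$. These are positive
  under $<_\sigma$, so they do not cancel in the last block where one of them
  ends. That block is therefore $b$, and some summand in $S_b$ is negative under
  $<_\tau$.

  Let $W_b$ be the convex set of all positive real vectors $u=(u_t)_{t\in b}$
  with $u_{t+1}>(T/2)\,u_t$, and write $u\cdot d=\sum_{t\in b}u_td_t$. For every
  pattern there is $u\in W_b$ such that $u\cdot d$ has the sign of $d$ for all
  $d$ in the finite set $S_b$. Indeed, take $w_t+\eta^{n+1-t}$ for a small
  $\eta>0$ and multiply successive runs by rapidly growing factors. We move
  along the segment from such a vector for $\sigma$ to one for $\tau$, and stop
  when the first product vanishes. This gives $u^b\in W_b$ and $d^b\in S_b$ with
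  \begin{displaymath}
    u^b\cdot d^b=0\qquad\text{and}\qquad u^b\cdot d\geq0
    \quad\text{for all $d\in S_b$.}
  \end{displaymath}
  Define an order $<$ as follows. A vector $d$ that ends in some $b\in B$ and
  has $u^b\cdot d\neq0$ gets the sign of $u^b\cdot d$. Every other vector keeps
  its sign under $<_\sigma$. All elements of $S$ are positive under $<$. By
  Lemma~\ref{LE:change} we may from now on regard our series as series for $<$.

  \emph{Step 2: Differences as least exponents.} Let $F$ be the field generated
  over $\R$ by $X_1$, \dots,~$X_n$ and the computed series. It is a finite
  extension of $\R(X_1,\dots,X_n)$, and hence closed under the derivations
  $\theta_j=X_j\,\partial/\partial X_j$, which act termwise. For $f\neq0$
  consider
  \begin{displaymath}
    L_j(f)=\frac{\theta_jf-(\ord f)_j\,f}{f}.
  \end{displaymath}
  Its least exponent is the least difference $m-\ord f$ with nonzero $j$-th
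  entry, where $m$ ranges over the support of $f$. If there is none, then
  $L_j(f)=0$.

  For $b\in B$ let $f_b$ be a computed series giving rise to the difference
  $d^b$, and let $j(b)\in b$ be a position where $d^b$ is nonzero. Put
  \begin{displaymath}
    g_b=\sum_{b'\in B}\mu_{b'}L_{j(b)}(f_{b'}),\qquad e^b=\ord g_b.
  \end{displaymath}
  Here the real numbers $\mu_{b'}$ are chosen outside finitely many hyperplanes,
  so that in none of these sums the least occurring exponent cancels. Then
  $0<e^b\leq d^b$, and the $j(b)$-th entry of $e^b$ is nonzero. By the
  definition of $<$, the vector $e^b$ ends in $b$ and $u^b\cdot e^b=0$.

  Let $q(b)$ be the position of the last nonzero entry of $e^b$. Since
  $u^b\in W_b$, the entries of $u^b$ before $q(b)$ sum to at most
  $(4/T)\,u^b_{q(b)}$. Hence there is a position $p(b)\in b$ with
  \begin{equation}\label{EQ:skew}
    |e^b_{p(b)}|\geq(T/4)\,|e^b_{q(b)}|>0.
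  \end{equation}

  \emph{Step 3: A lower bound on the degree.} In the list $X_1$, \dots,~$X_n$
  replace $X_{p(b)}$ with $g_b$ for each $b\in B$. Let $F_p\subseteq F$ be the
  field generated over $\R$ by the resulting $n$ series, and let $\Gamma_p$ be
  the group generated by their least exponents. Define $\Gamma_q$ in the same
  way using $q(b)$. Since $e^b$ vanishes after $b$, the determinants of these
  two systems of exponents are
  \begin{displaymath}
    \pm\prod_{b\in B}e^b_{p(b)}\qquad\text{and}\qquad
    \pm\prod_{b\in B}e^b_{q(b)}.
  \end{displaymath}
  Both are nonzero. So distinct monomials in the generators of $F_p$ have
  distinct least exponents. It follows that these generators are algebraically
  independent, that $F/F_p$ is finite, and that $\ord F_p^\times=\Gamma_p$.

  Put $\Gamma=\ord F^\times$. Elements of $F$ whose least exponents lie in
  distinct cosets of $\Gamma_p$ are linearly independent over $F_p$. Thus
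  $[\Gamma:\Gamma_p]\leq[F:F_p]$, and $\Gamma$ is a lattice. As it contains
  $\Gamma_q$, inequality (\ref{EQ:skew}) yields
  \begin{displaymath}
    [F:F_p]\geq[\Gamma:\Gamma_p]\geq
    \frac{[\Gamma:\Gamma_p]}{[\Gamma:\Gamma_q]}
    =\prod_{b\in B}\frac{|e^b_{p(b)}|}{|e^b_{q(b)}|}\geq(T/4)^{|B|}.
  \end{displaymath}

  \emph{Step 4: An upper bound on the degree.} Keep only the successfully
  executed instructions, and replace square roots of the zero series with the
  constant $0$. We extend this program by the backward differentiation of
  \citet{BS83}. Attach to each computed value an accumulator, which initially
  holds the sum of $\mu_b/f_b$ over those $b$ for which $f_b$ is that value.
  Go through the instructions backwards. For a result $z$ and each of its
  operands, add to the accumulator of the operand the accumulator of $z$ times
  the partial derivative of the instruction. That derivative is $\pm1$, the
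  other operand, $-z^2$, or $1/(2z)$. By the chain rule, $X_j$ times the final
  accumulator of $X_j$ equals $\sum_b\mu_b\theta_jf_b/f_b$.

  So a program with real constants and $M\leq Cs$ instructions computes all our
  series together with all $g_b$. Its arguments and values form a point of
  $F^{n+M}$, whose coordinates generate $F$. Since $F$ is ordered,
  $F\otimes_\R\C$ is a field. It is the function field of the Zariski closure
  $V\subseteq\C^{n+M}$ of that point, which is irreducible of dimension $n$.

  The instructions give $M$ equations of degree at most $2$ vanishing on $V$.
  Their Jacobian with respect to the $M$ results is triangular, with diagonal
  entries $1$, $u$, or $2z$, which are nonzero in $F$. Hence $V$ is an
  irreducible component of their zero set. By the Bézout inequality
  \citep{H83}, the degrees of these components sum to at most $2^M$. Finally,
  $[F:F_p]$ is the number of points in a generic fiber of the projection of $V$
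  to $n$ of its coordinates. Therefore $[F:F_p]\leq\deg V\leq2^{Cs}$.
\end{proof}

\section{An Optimal Stepwise Procedure}\label{SE:upper}
We now fix $T=4\cdot2^{\lceil4Cs/\log s\rceil}$. By Lemma~\ref{LE:critical},
every pattern then has at most $k=\frac14\log s$ critical blocks. It remains to
realize patterns by rational numbers and to search among them. We first choose
the weights so that ties do not matter. For each input, $\PP$ denotes the set
from Lemma~\ref{LE:poly} for its program.

\begin{lemma}[Avoiding Ties]\label{LE:ties}
  From $s$ one can compute $P=2^{O(s\log s)}$ and integers $a_1$, \dots,~$a_s$
  in $[P,2P\mathclose[$ with the following property. For every input of size at
  most $s$, every pattern $\sigma$, and every $p\in\PP$, there is no tie between
  the $<_\sigma$-least exponent of $p$ and any other exponent of $p$.
\end{lemma}
\begin{proof}
  Choose the $a_t$ independently and uniformly. Fix an input, $\sigma$, and $p$.
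  Assume that the least exponent $m$ is tied with $m'$ on the run $R$, and let
  $t\in R$ be a position where they differ. Let $U$ be the set of exponents of
  $p$ that agree with $m$ on all later runs. It depends only on the weights in
  those runs. Both $m$ and $m'$ minimize the form (\ref{EQ:form}) on $U$.

  Now fix all $a_j$ with $j\neq t$, and split $U$ into at most $H+1$ classes
  according to the $t$-th entry. The minimum of (\ref{EQ:form}) on a class is an
  affine function of $a_t$, and different classes give different slopes. Two of
  these functions must agree at $a_t$, which leaves at most $H^2$ values.
  Summing over $t$, a tie has probability at most $sH^2/P$.

  Up to renaming variables there are $2^{O(s\log s)}$ inputs. Each has at most
  $2^s$ patterns and at most $H$ polynomials. For a suitable $P=2^{O(s\log s)}$
  the total probability is less than $1$, and exhaustive search finds a good
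  choice.
\end{proof}

We fix such $a_t$. For a pattern $\sigma$ put $v_0=1$ and
\begin{displaymath}
  v_t=(sH+1)\,v_{i-1}\,a_t\,T^{t-i},\qquad h_t(\sigma)=2^{-(H+1)v_t},
\end{displaymath}
where $i$ is the first position of the run containing $t$. The $v_t$ are
increasing integers, and $h_t(\sigma)$ depends only on $\sigma_1$,
\dots,~$\sigma_t$.

\begin{lemma}[From Series to Numbers]\label{LE:transfer}
  Let $0\leq t\leq n$, and let $\sigma$ be a pattern with $\sigma_j=1$ for all
  $j>t$. Then $(h_1(\sigma),\dots,h_t(\sigma))\in A_t$ if and only if $\sigma$
  is accepted.
\end{lemma}
\begin{proof}
  Let $p\in\PP$ have the $<_\sigma$-least exponent $m$ with coefficient $c_m$.
  Then $p(X_1,\dots,X_n)$ has the sign of $c_m$. By Lemma~\ref{LE:poly} it
  suffices to show that $p$ has this sign also at $h_1(\sigma)$,
  \dots,~$h_t(\sigma)$, followed by successively sufficiently small $h_{t+1}$,
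  \dots,~$h_n$.

  The runs after $t$ are singletons. So, viewing $p$ as a polynomial in
  $h_{t+1}$, \dots,~$h_n$, the dominating monomial has the exponents $m_{t+1}$,
  \dots,~$m_n$. Its coefficient collects the terms of $p$ whose exponents agree
  with $m$ after $t$. Let $m+d\neq m$ be such an exponent, and let $i$ be the
  first position of the last run $R$ on which $d$ does not vanish. By
  Lemma~\ref{LE:ties}, $\sum_{j\in R}a_jT^{j-i}d_j$ is a positive integer. Since
  $|d_j|\leq H$, we get
  \begin{displaymath}
    \sum_jv_jd_j\geq(sH+1)\,v_{i-1}-sH\,v_{i-1}\geq1.
  \end{displaymath}
  At $h_1(\sigma)$, \dots,~$h_t(\sigma)$ the monomial for $m+d$ is thus at most
  $2^{-(H+1)}$ times that for $m$. The norm of $p$ is at most $2^H$, and
  $|c_m|\geq1$. So the coefficient in question is nonzero and has the sign of
  $c_m$.
\end{proof}

\begin{theorem}[Optimal Stepwise Answers]\label{TH:upper}
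  There is a computable stepwise procedure with output size $2^{O(s^2/\log s)}$
  on all valid inputs of size at most $s$. It chooses each $h_t$ as a power of
  two and makes at most one membership test in each $I_t$.
\end{theorem}
\begin{proof}
  The procedure maintains a pattern $\sigma$, initially $(1,\dots,1)$. Step $t$
  consists of two actions.
  \begin{enumerate}[1.]
  \item Unless $t$ is the first position of a block, let $\sigma'$ be $\sigma$
    with its $t$-th entry set to $0$. If $h_t(\sigma')\in I_t$, then replace
    $\sigma$ with $\sigma'$. Otherwise $\sigma'$ is \emph{rejected}.
  \item Choose $h_t=h_t(\sigma)$.
  \end{enumerate}
  By Lemma~\ref{LE:transfer} for $t=0$, the initial pattern is accepted. By the
  same lemma, the test succeeds if and only if $\sigma'$ is accepted. Hence the
  current pattern is always accepted, and every $h_t$ is admissible.

  Next we bound the number of rejections. The \emph{class} of a pattern $\sigma$
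  is the set of all patterns that agree with $\sigma$ on its critical blocks.
  Let $\tau$ be in this class. Then every $d\in\Delta(\sigma)$ is positive under
  $<_\tau$. If $d$ ends in a critical block, this holds because $\tau$ agrees
  with $\sigma$ there, and otherwise it holds by definition. By
  Lemma~\ref{LE:change}, we have $\Delta(\tau)=\Delta(\sigma)$, and $\tau$ is
  accepted if and only if $\sigma$ is. In particular, $\tau$ has the same
  critical blocks as $\sigma$. So the classes partition the set of patterns.

  Let $\sigma^*$ be the final pattern. A \emph{hybrid} is a pattern that on each
  block either agrees with $\sigma^*$ or consists of ones. Draw a hybrid by
  tossing a fair coin for each block. Every class containing a hybrid is hit
  with probability at least $2^{-k}$, so there are at most $2^k$ such classes.
  Consequently, at most $k2^k$ blocks are critical for any hybrid at all.

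  Assume that some $\sigma'$ is rejected at a position in the block $b$. Let
  $\tau$ be the current pattern on entering $b$. It is an accepted hybrid, and it
  differs from $\sigma'$ only within $b$. Since $\sigma'$ is not accepted, $b$ is
  critical for $\tau$. Rejections thus occur in at most
  $k2^k\leq s^{1/4}\log s$ blocks.

  Each $1$ in $\sigma^*$ marks either the beginning of a block or a rejection.
  So $\sigma^*$ has $\kappa=O(s^{3/4}\log s)$ runs. By the definition of the
  $v_t$,
  \begin{align*}
    \log v_n&\leq n\log T+\kappa\log\bigl(2P(sH+1)\bigr)\\
    &=O(s^2/\log s)+O(s^{7/4}\log^2s)=O(s^2/\log s).
  \end{align*}
  The output size is $O(nHv_n)$, which proves the theorem.
\end{proof}

Together with Proposition~\ref{PR:bisect} and Theorem~\ref{TH:lower}, this
determines both growth rates.

\begin{corollary}[Worst-Case Output Size]
  On valid inputs of size at most $s$, the worst-case output size of bisection
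  is $2^{\Theta(s^2)}$. The least worst-case output size of a stepwise procedure
  is $2^{\Theta(s^2/\log s)}$.\qed
\end{corollary}

\section{Extension to Randomized Procedures}\label{SE:ext}
The input in Theorem~\ref{TH:lower} is tailored to the procedure. One might
therefore hope to escape the bound by random choices. As far as the expected
output size is concerned, this is not possible.

\begin{corollary}[Randomized Procedures]
  For every probability distribution on stepwise procedures there is a valid
  input of size at most $s$ on which the expected output size is
  $2^{\Omega(s^2/\log s)}$.
\end{corollary}
\begin{proof}
  The proof of Theorem~\ref{TH:lower} assigns to each procedure one of at most
  $2^n$ inputs, on which its output size is at least $E^{n/2-2}$. So on one of
  these inputs this size is reached with probability at least $2^{-n}$. The
  expected size there is at least $2^{-n}E^{n/2-2}$.
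\end{proof}

Randomness does make the exhaustive search in Lemma~\ref{LE:ties} unnecessary.
For a single input, the union bound in its proof ranges only over patterns and
polynomials. Random $a_t$ with $O(s)$ bits then avoid all ties with probability
at least $\frac12$, and in that event the proof of Theorem~\ref{TH:upper}
applies.

\section{Conclusions and Future Work}\label{SE:concl}
We have determined how far the post-processing of \citet{KSD15} can be improved
by a better stepwise choice of values. The exponent in the worst-case number of
digits drops from order $s^2$ to order $s^2/\log s$, and no further. By
Theorem~\ref{TH:lower}(ii), any improvement over order $s^2$ requires values far
below the largest admissible one. To get below order $s^2/\log s$, a method has
to read the formula beyond the current admissible set, or give up the invariant
that the remaining nonstandard answers stay valid.

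Our bounds concern the worst case, and numbers written in binary. They do not
conflict with the short answers reported by Košta et al.\ for their
applications. Our optimal procedure produces long numbers even on easy inputs
and is not meant for practice. If powers of two may be written by their
exponents, then its choices have polynomial length.

Two questions remain open. First, our hard inputs use square roots to select one
of many variables exactly. We do not know the optimal exponent for answers that
are free of roots. Second, the elimination leading to our rows substitutes into
constraints of high degree. It would be interesting to know whether output sizes
beyond $2^{O(s)}$ can occur when every variable, without any simplification, is
at most quadratic in all constraints at the time of its elimination.

\end{document}
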